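# A Short Proof of ϵ-Approximation for Adaptive Learning Rate Optimization Algorithms in Constrained Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iiduka showed that projected adaptive-learning-rate algorithms achieve ϵ-approximations for constrained nonconvex finite-sum and online optimization, with either constant or diminishing learning rates. This note proves both theorems, with their original constants, by summing a single one-step inequality. The learning rate and bias correction are absorbed into the metric, while the momentum weight is kept outside it. The proof is self-contained and requires no regrouping of sums, no threshold index, and no monotonicity condition coupling the learning rate with the momentum.**

***Index Terms*—Adaptive learning rate, ϵ-approximation, nonconvex stochastic optimization, potential function, stochastic gradient complexity.**

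## I. Introduction

Adaptive-learning-rate optimization algorithms (ALROAs) combine a moving average of stochastic gradients with a diagonal metric that changes during training. Iiduka [1, Theorems IV.1 and IV.2] gave parameters with which a general projected ALROA achieves an ϵ-approximation, and bounded its stochastic gradient complexity (SGC). Our subject is the proof of these two theorems.

### A. Existing results

The closest analyses are Iiduka's [2], [3], [4]. They expand the squared distance to a comparison point, sum over the iterations, and estimate a distance sum, a direction sum, and a momentum sum separately.

The distance sum is delicate, because its weights need not be monotone when the momentum parameter $\beta_k$ varies. Phuong and Phong [5] pointed out this difficulty in the original analysis of AMSGrad [6]. Table I lists ways of dealing with it.

**TABLE I:** Treatment of the momentum weight ($\alpha_k$ is the learning rate)

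| Analysis | Device |
|---|---|
| Iiduka [3], [4] | Three separate sums, with monotone weights or constant rates assumed |
| Sakai and Iiduka [7] | $\alpha_k(1-\beta_k)$ is assumed to be nonincreasing |
| Phuong and Phong [5] | The sum is split at an index beyond which the weights are monotone |
| Alacaoglu et al. [8] | An identity for the momentum, followed by three separate estimates |
| this work | One potential and one one-step inequality |

### B. Motivation

The theorems of [1] include projected stochastic gradient descent as a special case. For that method, the classical argument [9] can be written as a one-step inequality for a potential [10]. We seek an equally direct argument that accommodates momentum, bias correction, and a random metric without losing any constants.

### C. Contribution

We show that, for a suitably rescaled metric $\mathsf W_k$, the potential
$$
\Phi_k=\frac{\mathbb E\big[\|\boldsymbol x_{k+1}-\boldsymbol x\|_{\mathsf W_k}^2\big]}{2(1-\beta_k)}
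$$
gives such an argument. An increase in $\mathsf W_k$ costs at most a multiple of the increase in its trace. A decrease in $\beta_k$ costs nothing, since it only lowers the potential. The resulting estimate is Lemma IV.1, and both theorems follow by inserting their parameters.

### D. Comparisons of our results with recent studies

The theorems are due to Iiduka, and bounds of the form of Lemma IV.1 appear in [2], [3], [4], [7]. The projection step is classical [9], the trace bound is from the analysis of AdaGrad [11], and we bound the momentum as in [2]. The potential viewpoint follows [10]. Nonincreasing momentum schedules are also used in [7], [8], [12], and our comparison of consecutive momentum weights is a recursive form of Abel's inequality.

We claim none of these ingredients as new. Our contribution is to combine them so that the devices in Table I become unnecessary. The supplement to [1] was not available to us, so our comparisons are with the papers in that table.

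Sections II and III give the setting, Section IV states the results, and Section V concludes. Complete proofs are in the Supplementary Material after the references.

## II. Mathematical Preliminaries

### A. Notation and definitions

Write $[n]:=\{1,\dots,n\}$. For a positive semidefinite matrix $W$, put $\|\boldsymbol u\|_W^2:=\langle\boldsymbol u,W\boldsymbol u\rangle$. When $W$ is positive definite, $P_{X,W}$ is the projection in this norm onto a nonempty closed convex set $X$. Multiplying $W$ by a positive scalar leaves the projection unchanged.

The only other property of the projection that we need is
$$
\|P_{X,W}(\boldsymbol y)-\boldsymbol x\|_W\le\|\boldsymbol y-\boldsymbol x\|_W\qquad(\boldsymbol x\in X,\ \boldsymbol y\in\mathbb R^d).\tag{1}
$$
This follows by expanding $\|(\boldsymbol y-\boldsymbol p)+(\boldsymbol p-\boldsymbol x)\|_W^2$ with $\boldsymbol p=P_{X,W}(\boldsymbol y)$, since the cross term is nonnegative by the optimality of $\boldsymbol p$.

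### B. Assumptions on the constraint set, objective function, and gradients

**Assumption II.1**

(A1) *$X\subset\mathbb R^d$ is nonempty, closed, and convex.*

(A2) *The losses $f_i$ are differentiable, and $f=\frac1n\sum_{i=1}^nf_i$ (finite-sum) or $f=\mathbb E[f_\xi]$ (online). The gradient of a sampled loss has mean $\nabla f$.*

(A3) *Iteration $k$ draws a fresh mini-batch $\mathcal S_k$ of fixed size $s$ and computes $\boldsymbol g_k:=\frac1s\sum_{i\in\mathcal S_k}\nabla f_i(\boldsymbol x_k)$. Thus, given the past, $\boldsymbol g_k$ has mean $\nabla f(\boldsymbol x_k)$.*

(A4) *There is $M>0$ such that $\mathbb E[\|\boldsymbol g_k\|^2]\le M^2$ for all $k\ge0$.*

These are the assumptions of [1], with the gradient bound required only at the iterates. Section IV-C discusses the case $k=0$.

## III. Nonconvex Optimization Problem in Deep Neural Networks

**Problem III.1** *Find $\boldsymbol x^\star\in X$ such that $\langle\boldsymbol x^\star-\boldsymbol x,\nabla f(\boldsymbol x^\star)\rangle\le0$ for every $\boldsymbol x\in X$.*

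For a deterministic $\boldsymbol x\in X$, define
$$
G_K(\boldsymbol x):=\frac1K\sum_{k=1}^K\mathbb E\big[\langle\boldsymbol x_k-\boldsymbol x,\nabla f(\boldsymbol x_k)\rangle\big].
$$
Following [1], an algorithm is an *ϵ-approximation* after $K$ iterations if $G_K(\boldsymbol x)\le\epsilon^2$ for every $\boldsymbol x\in X$. Its SGC is the number $sK$ of sample gradients evaluated.

### A. Related work

The following algorithm was introduced in [2] and studied in [1]. It includes stochastic gradient descent, momentum, and AMSGrad; see [1, Table II] for further instances.

**Algorithm 1** Unified ALROA

**Require:** $\alpha_k>0$, $\beta_k\in[0,b]\subset[0,1)$, $\gamma\in[0,1)$, and $\boldsymbol x_0,\boldsymbol m_{-1}\in\mathbb R^d$. For $k=0,1,\dots$:

1. Set $\boldsymbol m_k:=\beta_k\boldsymbol m_{k-1}+(1-\beta_k)\boldsymbol g_k$.
2. Choose a positive definite $\mathsf H_k=\mathsf{diag}(h_{k,i})$, which may depend on all samples drawn so far.
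3. Set $\boldsymbol x_{k+1}:=P_{X,\mathsf H_k}\Big(\boldsymbol x_k-\dfrac{\alpha_k}{1-\gamma^{k+1}}\mathsf H_k^{-1}\boldsymbol m_k\Big)$.

## IV. ϵ-Approximation of Algorithm 1

The remaining hypotheses of [1] concern the metric and the iterates.

**Assumption IV.1** *For all $k\ge0$ and $i\in[d]$:*

(A5) *$h_{k+1,i}\ge h_{k,i}$ almost surely;*

(A6) *$\mathbb E[h_{k,i}]\le B_i<+\infty$;*

(A7) *$(x_{k,i}-x_i)^2\le D<+\infty$ almost surely, where $\boldsymbol x=(x_i)\in X$.*

Our proof fixes $\boldsymbol x$ and uses (A7) only at that point, so it applies whether or not $D$ is uniform in $\boldsymbol x$.

Let $\tilde B$ be an almost sure upper bound on all $h_{k,i}^{-1/2}$, let $c>0$, and put
$$
B:=\max_{i}B_i,\quad \tilde M:=\max\{\|\boldsymbol m_{-1}\|,M\},\quad \Gamma:=(1-b)^2(1-\gamma)^2,\quad \tilde L:=cdBD.
$$

**Lemma IV.1** *Assume (A1)–(A7), and let $(\alpha_k)_{k\ge1}$ and $(\beta_k)_{k\ge1}$ be nonincreasing. Then, for $\boldsymbol x\in X$ and $K\ge1$,*
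$$
(1-b)K\,G_K(\boldsymbol x)\le\frac{dBD}{2\alpha_K}+\sum_{k=1}^K\left(\frac{\tilde B^2\tilde M^2}{2(1-\gamma)}\alpha_k+\sqrt{dD}\,\tilde M\beta_k\right).\tag{2}
$$

### A. Constant learning rate rule

For $\epsilon>0$, the parameters of [1, (22)] are
$$
\begin{gathered}
s:=\min\left\{n,\frac{c}{\tilde B^2\tilde M^2},\frac{c}{\sqrt{dD}\tilde M},\frac{4\Gamma}{3\tilde L}\right\},\\
\alpha_k:=\frac{2(1-b)(1-\gamma)^2}{3c}\epsilon^2,\qquad \beta_k:=\min\left\{\frac{1-b}{3c}\epsilon^2,\,b\right\}.
\end{gathered}\tag{3}
$$
Here and in (4), the entry $n$ is omitted in the online case.

**Theorem IV.1** [1, Theorem IV.1] *Under (A1)–(A7), Algorithm 1 with (3) has the following properties.*

i) *For every $\boldsymbol x\in X$ and $K\ge1$,*
$$
G_K(\boldsymbol x)\le\frac1{\epsilon^2K}+\frac23\epsilon^2.
$$

ii) *It is an ϵ-approximation after $K=\lfloor3/\epsilon^4\rfloor+1$ iterations. The SGC is $\mathcal O(\min\{n+n/\epsilon^4,1/\epsilon^4\})$ in the finite-sum case and $\mathcal O(1/\epsilon^4)$ in the online case.*

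### B. Diminishing learning rate rule

For $\eta,\lambda\in(0,1)$ and $k\ge1$, the parameters of [1, (23)] are
$$
\begin{gathered}
s:=\min\left\{n,\frac{c}{\tilde B^2\tilde M^2},\frac{c}{\sqrt{dD}\tilde M},\frac{4(1-\eta)\Gamma}{9\tilde L}\right\},\\
\alpha_k:=\frac{2(1-b)(1-\gamma)^2(1-\eta)}{3ck^\eta},\qquad \beta_k:=\min\left\{\frac{(1-b)(1-\lambda)\lambda^{k-1}}{3c},\,b\right\}.
\end{gathered}\tag{4}
$$
The initial values $\alpha_0>0$ and $\beta_0\in[0,b]$ are arbitrary.

**Theorem IV.2** [1, Theorem IV.2] *Let $\theta:=\min\{\eta,1-\eta\}$ and $\epsilon>0$. Under (A1)–(A7), Algorithm 1 with (4) has the following properties.*

i) *For every $\boldsymbol x\in X$ and $K\ge1$,*
$$
G_K(\boldsymbol x)\le\frac1{K^\theta}.
$$

ii) *It is an ϵ-approximation after $K=\lfloor1/\epsilon^{2/\theta}\rfloor+1$ iterations. The SGC is $\mathcal O(\min\{n+n/\epsilon^{2/\theta},1/\epsilon^{2/\theta}\})$ in the finite-sum case and $\mathcal O(1/\epsilon^{2/\theta})$ in the online case.*

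### C. Comparison of our results with previous studies

*1) Monotone weights:* The condition that $\alpha_k(1-\beta_k)$ be nonincreasing, used in [7], can fail under (4). Take $\gamma=0$, $b=\eta=1/2$, and $c=\lambda=1/4$. Then
$$
\alpha_1(1-\beta_1)=\frac13<\frac{7}{12\sqrt2}=\alpha_2(1-\beta_2).
$$
These parameters are admissible with $s=1$, for example when $d=n=1$, $f(x)=x/2$, $x_0\in X=[0,1/3]$, $m_{-1}=0$, and $\mathsf H_k=1$. A proof of the full Theorem IV.2 must therefore do without that condition.

Splitting the sum as in [5] avoids the condition, but adds a term that depends on the splitting index. The identity of [8] requires additional estimates for consecutive iterates and for a boundary term. In return, it gives sublinear regret with constant momentum, which the present theorems do not need. In our proof, varying momentum is handled by the single inequality $1-\beta_{k-1}\le1-\beta_k$.

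*2) Mini-batch size:* The bounds on $G_K$ use only that $s$, being the size of a mini-batch, is at least $1$. This restriction on the constants is implicit in [1]. The minima in (3) and (4) may therefore be rounded down. If $D$ and $\tilde B$ are read as pathwise suprema, they may be replaced by their essential suprema, since the inequalities implied by $s\ge1$ are preserved.

*3) Initial point:* In [1], the gradient bound is stated on $X$, but the momentum bound [1, Lemma IV.1] also needs it at $\boldsymbol x_0$. This is automatic when $\boldsymbol x_0\in X$. We have made it explicit in (A4) because it cannot be dropped.

To see this, take $d=n=1$, $X=[0,1/4]$, $x_0=-1/4$, and $f(x)=x+N\min\{x,0\}^2$. Use (3) with $\mathsf H_k=c=M=1$, $m_{-1}=\gamma=0$, $b=1/2$, $D=1/4$, and $\epsilon^2=1/5$, so that $s=1$. For fixed $K$, each of $m_0,\dots,m_K$ tends to $-\infty$ as $N\to\infty$. Hence, for large $N$, we have $x_1=\dots=x_K=1/4$ and $G_K(0)=1/4>\epsilon^2$.

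## V. Conclusion

Both ϵ-approximation theorems of [1] follow, with unchanged constants, from one potential inequality. Its proof uses only the projection inequality, convexity of the squared norm, and the Cauchy–Schwarz inequality. It applies to every pair of nonincreasing learning rate and momentum schedules.

## References

[1] H. Iiduka, "ϵ-approximation of adaptive leaning rate optimization algorithms for constrained nonconvex stochastic optimization," *IEEE Transactions on Neural Networks and Learning Systems*.

[2] H. Iiduka, "Appropriate learning rates of adaptive learning rate optimization algorithms for training deep neural networks," *IEEE Transactions on Cybernetics*, 2021; arXiv:2002.09647.

[3] H. Iiduka, "The number of steps needed for nonconvex optimization of a deep learning optimizer is a rational function of batch size," arXiv:2108.11713, 2021.

[4] H. Iiduka, "Minimization of stochastic first-order oracle complexity of adaptive methods for nonconvex optimization," arXiv:2112.07163, 2021.

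[5] T. T. Phuong and L. T. Phong, "On the convergence proof of AMSGrad and a new version," *IEEE Access*, 2019; arXiv:1904.03590.

[6] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *International Conference on Learning Representations*, 2018; revised proof in arXiv:1904.09237.

[7] H. Sakai and H. Iiduka, "Riemannian adaptive optimization algorithm and its application to natural language processing," arXiv:2004.00897, 2020.

[8] A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher, "A new regret analysis for Adam-type algorithms," in *International Conference on Machine Learning*, 2020; arXiv:2003.09729.

[9] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[10] N. Bansal and A. Gupta, "Potential-function proofs for gradient methods," *Theory of Computing*, vol. 15, no. 4, pp. 1–32, 2019.

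[11] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, pp. 2121–2159, 2011.

[12] G. Wang, S. Lu, W. Tu, and L. Zhang, "SAdam: A variant of Adam for strongly convex functions," arXiv:1905.02957, 2019.

## Supplementary Material

### A. Proof of Lemma IV.1

Fix $\boldsymbol x\in X$ and put $\boldsymbol u_k:=\boldsymbol x_k-\boldsymbol x$. Set $\mathsf W_0:=0$ and $\Phi_0:=0$. For $k\ge1$, set
$$
\mathsf W_k:=\frac{1-\gamma^{k+1}}{\alpha_k}\mathsf H_k,\qquad
\Phi_k:=\frac{\mathbb E[\|\boldsymbol u_{k+1}\|_{\mathsf W_k}^2]}{2(1-\beta_k)},\qquad
a_k:=\mathbb E[\langle\boldsymbol u_k,\nabla f(\boldsymbol x_k)\rangle].
$$
These expectations are finite by (A3), (A4), (A6), and (A7).

Convexity gives $\mathbb E[\|\boldsymbol m_k\|^2]\le\beta_k\mathbb E[\|\boldsymbol m_{k-1}\|^2]+(1-\beta_k)M^2$, so $\mathbb E[\|\boldsymbol m_k\|^2]\le\tilde M^2$ by induction. The vector $\boldsymbol u_k$ is determined by the past and has norm at most $\sqrt{dD}$. Hence (A3) and the Cauchy–Schwarz inequality give
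$$
\mathbb E[\langle\boldsymbol u_k,\boldsymbol m_k\rangle]\ge(1-\beta_k)a_k-\sqrt{dD}\,\tilde M\beta_k.\tag{5}
$$

The update is $\boldsymbol x_{k+1}=P_{X,\mathsf W_k}(\boldsymbol x_k-\mathsf W_k^{-1}\boldsymbol m_k)$. The diagonal matrix $\mathsf W_k-\mathsf W_{k-1}$ has nonnegative entries, because $1-\gamma^{k+1}$, $1/\alpha_k$, and $h_{k,i}$ are nondecreasing. Thus (1), (A7), and the definition of $\tilde B$ give, almost surely,
$$
\begin{aligned}
\|\boldsymbol u_{k+1}\|_{\mathsf W_k}^2
&\le\|\boldsymbol u_k\|_{\mathsf W_k}^2-2\langle\boldsymbol u_k,\boldsymbol m_k\rangle+\|\boldsymbol m_k\|_{\mathsf W_k^{-1}}^2\\
&\le\|\boldsymbol u_k\|_{\mathsf W_{k-1}}^2+D\operatorname{tr}(\mathsf W_k-\mathsf W_{k-1})-2\langle\boldsymbol u_k,\boldsymbol m_k\rangle+\frac{\tilde B^2\alpha_k}{1-\gamma}\|\boldsymbol m_k\|^2.
\end{aligned}
$$

Take expectations, insert (5), and divide by $2(1-\beta_k)$. The first term on the right becomes at most $\Phi_{k-1}$: it vanishes for $k=1$, and $1-\beta_{k-1}\le1-\beta_k$ for $k\ge2$. We obtain
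$$
a_k\le\Phi_{k-1}-\Phi_k+\frac1{1-b}\left(\frac D2\,\mathbb E[\operatorname{tr}(\mathsf W_k-\mathsf W_{k-1})]+\frac{\tilde B^2\tilde M^2}{2(1-\gamma)}\alpha_k+\sqrt{dD}\,\tilde M\beta_k\right),\tag{6}
$$
where we also used $\beta_k\le b$ and the nonnegativity of the bracket.

Sum (6) over $k\in[K]$. Since $\Phi_0=0\le\Phi_K$ and $\mathbb E[\operatorname{tr}\mathsf W_K]\le dB/\alpha_K$, the result is (2). ∎

### B. Proofs of Theorems IV.1 and IV.2

Under either rule, $\alpha_k$ and $\beta_k$ are nonincreasing for $k\ge1$. Since $s\ge1$, every entry of the minimum defining $s$ is at least $1$. In particular, $\tilde B^2\tilde M^2\le c$ and $\sqrt{dD}\tilde M\le c$.

i) With (3), inequality (2) gives
$$
K\,G_K(\boldsymbol x)\le\frac{3\tilde L}{4\Gamma\epsilon^2}+K\left(\frac{\epsilon^2}3+\frac{\epsilon^2}3\right)\le\frac1{\epsilon^2}+\frac23K\epsilon^2.
$$
With (4), and using $\sum_{k=1}^Kk^{-\eta}\le\int_0^Kt^{-\eta}\,dt$, it gives
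$$
\begin{aligned}
K\,G_K(\boldsymbol x)&\le\frac{3\tilde LK^\eta}{4(1-\eta)\Gamma}+\frac13\sum_{k=1}^K\left(\frac{1-\eta}{k^\eta}+(1-\lambda)\lambda^{k-1}\right)\\
&\le\frac{K^\eta+K^{1-\eta}+1}{3}\le K^{1-\theta}.
\end{aligned}
$$
Dividing by $K$ proves part i) of both theorems.

ii) The bounds in i) are at most $\epsilon^2$ once $K\ge3\epsilon^{-4}$ and $K\ge\epsilon^{-2/\theta}$, respectively. The stated iteration counts satisfy these conditions.

Let $p=4$ under (3) and $p=2/\theta$ under (4), so that $K\le1+3\epsilon^{-p}$. Since $s\le c/(\tilde B^2\tilde M^2)$, we have $sK=\mathcal O(\epsilon^{-p})$ as $\epsilon\to0$ with the problem constants fixed. In the finite-sum case, $s\le n$ also gives $sK\le3(n+n\epsilon^{-p})$. These are the asserted SGC bounds. ∎
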